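\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\st}[3]{\langle #1,#2\mid #3\rangle}
\newcommand{\Ant}{\operatorname{Ant}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\nei}{\operatorname{ne}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sm}{\setminus}

\title{Markov properties for mixed graphs\\ without the intersection axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise and global Markov properties of a maximal ribbonless or chain
mixed graph are known to be equivalent for compositional graphoids. We
determine when the intersection axiom can be removed from this result by a
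better choice of conditioning sets, still using a single statement for each
missing edge. For a chain mixed graph this is possible if and only if every
undirected component, together with its completed boundary, is weakly chordal.
In particular, it is possible for every acyclic directed mixed graph. For
undirected graphs and LWF chain graphs, the same condition characterises the
existence of a pairwise property that is equivalent to the global one for all
probability distributions. We also show that, for a chain graph, the
composition axiom can be removed instead if and only if the bidirected edges
form a weakly chordal graph.
\end{abstract}

\section{Introduction}

\subsection{Introduction and motivation}

A pairwise Markov property describes a graphical model by one conditional
independence statement for each missing edge. Sadeghi and Lauritzen
\cite[Theorem~3]{SL14} proved that, for a maximal ribbonless graph, such a
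description is complete. If every two non-adjacent nodes are independent given
their anteriors, then all separations of the graph are independencies, provided
that the independence model satisfies the intersection and composition axioms.

Neither axiom holds for all distributions. Intersection is usually secured by
a positive density, and it can fail when there are deterministic relations
among the variables. The theorem then fails too, even for Gaussian
distributions. For the graph $1\to2\to3\to4$, let $\xi_1=\xi_2=\xi_4$ be
standard normal and let $\xi_3=0$. The pairwise statements $\st132$,
$\st14{\{2,3\}}$ and $\st24{\{1,3\}}$ hold, but the separation $\st243$ does
not.

We show that for a large class of graphs this failure is due only to the choice
of conditioning sets, and we identify the class exactly. We work with chain
mixed graphs, whose independence models include those of ribbonless graphs. To
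each undirected component we attach an undirected \emph{closure graph},
consisting of the component and its completed boundary. Our main result,
Theorem~\ref{thm:main}, is that some pairwise Markov property is equivalent to
the global one for all compositional semi-graphoids if and only if every
closure graph is \emph{weakly chordal}. This means that neither the closure
graph nor its complement has an induced cycle of length five or more. The
condition is always met by acyclic directed mixed graphs, for which the
conditioning sets have a simple form.

The proof rests on a reduction to closure graphs, Theorem~\ref{thm:reduction},
which holds for every chain mixed graph and does not use intersection. The
known equivalence for compositional graphoids follows from it. For chain graphs
we also determine when composition can be removed and, if there are no
bidirected edges, when both axioms can be removed.

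\subsection{Some earlier results on Markov properties}

For undirected graphs, the usual pairwise and global properties are equivalent
for graphoids \cite{Pearl,Lau96}. Mat\'u\v{s} \cite{Mat92a} characterised the
undirected graphs for which the usual properties agree without positivity. In
that work the conditioning sets are fixed, whereas here they may be chosen. For
directed acyclic graphs, and hence for chordal graphs, a choice that works for
all semi-graphoids comes from the ordered local Markov property. Other choices
were studied for Gaussian directed acyclic models by Pearl and Meshkat
\cite{PM99}, from whom we take the word \emph{basis}, and for regression graphs
by Sadeghi and Wermuth \cite{SW16}.

Lauritzen and Sadeghi \cite[Theorem~4]{LS18} extended the theorem of
\cite{SL14} to the maximal members of the class of chain mixed graphs
introduced in \cite{Sad16}, again assuming both intersection and composition.
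Meek and Sadeghi \cite{MS26} have recently shown that chain mixed graphs
represent the models of all mixed graphs, cyclic or not, in which every missing
edge corresponds to a separation.

The closest work that avoids intersection is that of Kang and Tian
\cite{KT05,KT09}. Under composition they reduced the ordered local property of
Richardson \cite{Ric03}, which can have exponentially many statements, to one
set-valued statement for each node, when the graph is an acyclic directed mixed
graph with no mixed directed cycle. For graphs with such cycles they gave rules
that discard some of the local statements. Corollary~\ref{cor:admg} below needs
no restriction on mixed directed cycles.

\subsection{Structure of the paper}

Section~\ref{sec:basic} fixes notation. In Section~\ref{sec:mixed} we express
separation in chain mixed graphs through undirected graphs, and define closure
graphs and pairwise bases. Section~\ref{sec:undirected} treats undirected
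graphs. Section~\ref{sec:markov} contains the new pairwise property and the
main result. In Section~\ref{sec:subclasses} we specialise to acyclic directed
mixed graphs, ribbonless graphs and chain graphs.

\section{Basic definitions and concepts}\label{sec:basic}

\subsection{Basic graph theoretical definitions}

All graphs are finite and have no loops. Let $H$ be a simple undirected graph.
We write $H[W]$ for the subgraph induced by $W$, $H-W$ for the subgraph induced
by the other nodes, and $\nei(W)$ for the set of nodes outside $W$ that have a
neighbour in $W$. A set is \emph{complete} if its nodes are pairwise adjacent.
For disjoint sets $X,Y,Z$, we say that $Z$ \emph{separates} $X$ and $Y$ if it
meets every path between them.

A \emph{hole} is an induced cycle on at least five nodes. An \emph{antihole} is
an induced subgraph whose complement is a cycle on at least five nodes. A graph
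with neither is \emph{weakly chordal} \cite{Hay85}. Examples are chordal
graphs, their complements, and complete bipartite graphs.

\subsection{Independence models}

An \emph{independence model} $\J$ over a finite set $V$ is a set of
\emph{statements} $\st XYZ$, with $X,Y,Z$ disjoint subsets of $V$. It always
contains the \emph{trivial} statements, in which $X$ or $Y$ is empty. A
statement is \emph{elementary} if $X$ and $Y$ are single nodes, and it
\emph{lies in} $W$ if $X\cup Y\cup Z\subseteq W$. We consider the following
rules for membership of $\J$.
\begin{enumerate}
\item \emph{Symmetry}: $\st XYZ$ implies $\st YXZ$.
\item \emph{Decomposition}: $\st X{Y\cup U}Z$ implies $\st XYZ$.
\item \emph{Weak union}: $\st X{Y\cup U}Z$ implies $\st XY{Z\cup U}$.
\item \emph{Contraction}: $\st XY{Z\cup U}$ and $\st XUZ$ imply
$\st X{Y\cup U}Z$.
\item \emph{Intersection}: $\st XY{Z\cup U}$ and $\st XU{Z\cup Y}$ imply
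$\st X{Y\cup U}Z$.
\item \emph{Composition}: $\st XYZ$ and $\st XUZ$ imply $\st X{Y\cup U}Z$.
\end{enumerate}
A \emph{semi-graphoid} satisfies rules 1--4 and a \emph{graphoid} satisfies
rules 1--5. Either is called \emph{compositional} if it also satisfies rule~6.
We use symmetry without mention. In a semi-graphoid, the statement
$\st{\{x_1,\dots,x_p\}}{\{y_1,\dots,y_q\}}Z$ is equivalent to its
\emph{expansion}, which consists of the $pq$ elementary statements
\[
\st{x_r}{y_s}{Z\cup\{x_1,\dots,x_{r-1}\}\cup\{y_1,\dots,y_{s-1}\}}.
\]

The separations of an undirected graph $H$ form a compositional graphoid
$\J(H)$. We say that $\J$ is \emph{Markov to} $H$ if $\J(H)\subseteq\J$; here
the node set of $H$ may be a proper subset of $V$. For a semi-graphoid it
suffices to check the \emph{saturated} separations, whose three sets cover all
nodes of $H$, since the others follow by decomposition. The \emph{Pearl--Paz
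theorem} states that a graphoid is Markov to a graph $H$ with node set $W$ if
it contains $\st uv{W\sm\{u,v\}}$ for all non-adjacent $u,v$; see \cite{Pearl}
and \cite[Theorem~3.7]{Lau96}.

We need two standard constructions. If $\J_0$ is a model over $W\subseteq V$,
its \emph{extension} to $V$ consists of all $\st XYZ$ with
$\st{X\cap W}{Y\cap W}{Z\cap W}\in\J_0$. It inherits each of the six rules from
$\J_0$. If $\J$ is a model over $V$ and $W,P\subseteq V$ are disjoint, the
\emph{dual of $\J$ on $W$ given $P$} consists of all $\st XYZ$ lying in $W$ for
which
\[
\st XY{P\cup(W\sm(X\cup Y\cup Z))}\in\J;
\]
see \cite{Mat92b,MRR13}. This substitution preserves symmetry and contraction,
exchanges decomposition with weak union, and exchanges intersection with
composition. Thus a dual of a semi-graphoid is a semi-graphoid, and a dual of a
compositional semi-graphoid is a graphoid.

\subsection{Probabilistic independence models}

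The conditional independencies of any random vector $(\xi_v)_{v\in V}$ form a
semi-graphoid, and they form a graphoid if there is a positive density
\cite{Lau96}. A Gaussian vector, singular or not, gives a compositional
semi-graphoid, because conditional independence then amounts to the vanishing
of conditional covariances. The extension of a probabilistic model is obtained
by making the new variables constant. We call a distribution \emph{discrete} if
it has finite support.

\section{Independence models for chain mixed graphs}\label{sec:mixed}

\subsection{Chain mixed graphs and separation}

A \emph{mixed graph} $G$ with node set $V$ has \emph{lines} $i-j$,
\emph{arrows} $i\to j$ and \emph{arcs} $i\leftrightarrow j$, and may have
multiple edges. Its \emph{skeleton} is the simple undirected graph with the
same adjacencies. If $i\to j$, then $i$ is a \emph{parent} of $j$ and $j$ is a
\emph{child} of $i$. We write $\pa(X)$ for the set of parents of nodes of $X$.

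An \emph{anterior walk} from $i$ to $j$ uses only lines and arrows that point
towards $j$, and may have length zero. The set of nodes with an anterior walk
to a node of $X$ is denoted by $\Ant(X)$, so $X\subseteq\Ant(X)$. A set $A$ is
\emph{anterior} if $\Ant(A)=A$. The graph is a \emph{chain mixed graph} (CMG)
if it has no arrow $i\to j$ with $j\in\Ant(i)$.

The \emph{components} of a CMG are the connected components of the graph on $V$
formed by its lines. Two nodes are anterior to each other exactly when they are
in the same component, and every anterior set is a union of components. A
component $\tau$ of an anterior set $A$ is \emph{terminal} in $A$ if no node of
$\tau$ has a child in $A$. In that case $A\sm\tau$ is anterior. Every node of
$A$ is anterior to a terminal component, and if $A=\Ant(X)$ then every terminal
component meets $X$.

We use the separation criterion of \cite{LS18}. A \emph{section} of a walk is a
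maximal subwalk made of lines, possibly a single node. It is a \emph{collider}
if it has an edge of the walk on each side and both edges have an arrowhead at
the section. Otherwise it is a \emph{non-collider}. A walk is \emph{connecting}
given $Z$ if every collider section meets $Z$ and no non-collider section does.
For disjoint $X,Y,Z$ we write $X\perp Y\mid Z$ if no walk between a node of $X$
and a node of $Y$ is connecting given $Z$.

These statements form a compositional graphoid $\J(G)$ \cite[Theorem~1]{LS18}.
The criterion agrees with $m$-separation for summary graphs, which include
ancestral graphs and acyclic directed mixed graphs \cite[Lemma~2]{LS18}. Two
nodes $i,j$ are \emph{separable} if $i\perp j\mid C$ for some $C$. Adjacent
nodes are never separable, and $G$ is \emph{maximal} if all non-adjacent pairs
are separable. We do not assume maximality unless we say so.

\subsection{Augmented graphs}

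Let $A$ be an anterior set of a CMG $G$. The \emph{districts} of $A$ are the
connected components of the graph on $A$ formed by the lines and arcs of
$G[A]$. The \emph{core} of a district $\Delta$ is
\[
\co(\Delta)=\{u\in A: u\to d\text{ or }u\leftrightarrow d
\text{ for some }d\in\Delta\}.
\]
The \emph{augmented graph} $G^A$ is obtained from the skeleton of $G[A]$ by
making every core complete. This combines the moral graph of a chain graph
\cite{Fry90} with the augmented graph of \cite{RS02,Ric03}, and the next lemma
is proved along the familiar lines.

\begin{lemma}\label{lem:aug}
Let $G$ be a CMG.
\begin{enumerate}
\item[(a)] If $A\subseteq B$ are anterior sets, then $G^A$ is a subgraph of
$G^B$.
\item[(b)] $i\perp j\mid C$ if and only if $C$ separates $i$ and $j$ in $G^A$,
where $A=\Ant(\{i,j\}\cup C)$.
\item[(c)] $\J(G^A)\subseteq\J(G)$ for every anterior set $A$.
\item[(d)] Nodes $i$ and $j$ are separable if and only if they are non-adjacent
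in $G^{\Ant(\{i,j\})}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Districts and their cores can only grow with the anterior set, which gives (a).
Parts (c) and (d) follow from (a) and (b), so it remains to prove (b).

Let $\omega$ be a connecting walk between $i$ and $j$ given $C$. A non-collider
section that is not at an end of $\omega$ has an arrow of $\omega$ pointing
away from it. Following $\omega$ in that direction gives an anterior walk to an
end of $\omega$ or to a collider section. Hence $\omega$ stays in $A$.
Consecutive collider sections are joined by arcs, so a maximal run of them lies
in one district of $A$. The nodes just before and just after the run belong to
the core of that district, and are therefore equal or adjacent in $G^A$.
Deleting all these runs leaves a walk between $i$ and $j$ in $G^A$ that avoids
$C$.

Conversely, take a path between $i$ and $j$ in $G^A$ that avoids $C$. If an
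edge $uv$ of the path does not come from $G$, then $u,v\in\co(\Delta)$ for some
district $\Delta$. Replace it by a walk that starts with an edge from $u$
having an arrowhead in $\Delta$, continues along lines and arcs of $\Delta$,
and ends with an edge to $v$ having an arrowhead at the preceding node. All
inner sections of this walk are colliders. We thus obtain a walk between $i$
and $j$ in $G[A]$ whose non-collider sections avoid $C$. Among all such walks,
let $\omega$ have the fewest collider sections that avoid $C$.

Suppose that $\omega$ has such a section, and let $v$ be a node on it. Let
$\gamma$ be a shortest anterior walk from $v$ to $\{i,j\}\cup C$, and let $w$
be its last node. If $w=i$, replace the part of $\omega$ up to this occurrence
of $v$ by the reverse of $\gamma$. All new or altered sections are then
non-colliders that avoid $C$. The case $w=j$ is symmetric. If $w\in C$, insert
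at $v$ the walk $\gamma$ followed by its reverse. The section in which the walk
turns at $w$ is a collider that meets $C$. Every other new or altered section
avoids $C$ and has an arrow of $\gamma$ pointing away from it. In each case the
choice of $\omega$ is contradicted, so $\omega$ is connecting given $C$.
\end{proof}

\begin{lemma}\label{lem:terminal}
Let $\tau$ be a terminal component of an anterior set $A$, and take neighbours
in $G^A$. Then $\nei(\tau)$ is complete in $G^A$. If $\sigma$ is another
terminal component and an edge of $G^A$ joins $\tau$ and $\sigma$, then
$\nei(\tau)\cup\nei(\sigma)$ is complete in $G^A$.
\end{lemma}

\begin{proof}
A node of a terminal component has no child in $A$, so it can belong only to
the core of its own district. Let $\Delta$ be the district containing $\tau$,
and let $u\notin\tau$ be adjacent in $G^A$ to $t\in\tau$. If they are adjacent
in $G$, the edge is $u\to t$ or $u\leftrightarrow t$. Otherwise they belong to
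a common core, which must be $\co(\Delta)$. Hence
$\nei(\tau)\subseteq\co(\Delta)$, which proves the first claim. If a node of
$\sigma$ belongs to $\nei(\tau)$, it belongs to $\co(\Delta)$, and so
$\sigma\subseteq\Delta$. Then $\nei(\sigma)\subseteq\co(\Delta)$ as well.
\end{proof}

The \emph{boundary} $\bd(\tau)$ of a component $\tau$ is its set of neighbours
in $G^{\Ant(\tau)}$, and its \emph{closure graph} is
\[
H_\tau=G^{\Ant(\tau)}[\tau\cup\bd(\tau)].
\]
By Lemma~\ref{lem:terminal}, the boundary is complete in $H_\tau$. In
particular, $H_\tau$ is a complete graph when $\tau$ is a single node.

For a maximal CMG, Lemma~\ref{lem:aug}(d) gives a direct description. The
boundary consists of the nodes of $\Ant(\tau)\sm\tau$ that are adjacent to
$\tau$ in $G$, and $H_\tau$ is the skeleton of $G[\tau\cup\bd(\tau)]$ with the
boundary made complete.

\subsection{Markov properties and pairwise bases}

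A model $\J$ over $V$ has the \emph{global Markov property} for $G$ if
$\J(G)\subseteq\J$. A \emph{separator system} assigns to each separable pair
$\{i,j\}$ one set $C_{ij}$ with $i\perp j\mid C_{ij}$. The corresponding
\emph{pairwise Markov property} requires $\st ij{C_{ij}}\in\J$ for all these
pairs, and it always follows from the global property. The system is a
\emph{pairwise basis} for a class of independence models if the two properties
are equivalent for every model in the class.

In this language, \cite{SL14,LS18} show for maximal graphs that the
\emph{anterior system} $C_{ij}=\Ant(\{i,j\})\sm\{i,j\}$ is a pairwise basis for
compositional graphoids. Note that no separable pair $\{i,j\}$ can be left out.
A regular Gaussian vector in which only $\xi_i$ and $\xi_j$ are correlated
satisfies every elementary statement about any other pair. Thus, for any class
containing the regular Gaussian models, a pairwise basis is a shortest possible
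list of elementary statements defining the global property.

\section{Pairwise bases for undirected graphs}\label{sec:undirected}

\subsection{Decompositions}

The following fact is standard for distributions. We include a proof that uses
only the semi-graphoid rules.

\begin{lemma}\label{lem:decomp}
Let $X,K,Y$ partition the nodes of an undirected graph $H$, where $K$ is
complete and separates $X$ and $Y$. Then every separation of $H[X\cup K]$ or of
$H[Y\cup K]$ is a separation of $H$. A semi-graphoid $\J$ that is Markov to
both subgraphs and contains $\st XYK$ is Markov to $H$.
\end{lemma}

\begin{proof}
A path that leaves one of the subgraphs and returns to it does so through $K$,
and can be shortened by an edge inside $K$. This gives the first claim.

Let $\st LMZ$ be a saturated separation of $H$. As $K$ is complete, we may
assume that $K\cap L=\varnothing$. Put $U=X\cup K$, $L_X=L\cap X$ and
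$L_Y=L\cap Y$. The model $\J$ contains $\st{L_X}{M\cap U}{Z\cap U}$, which is a
separation of $H[U]$. By weak union from $\st XYK$, it contains
$\st{L_X}Y{U\sm L_X}$. Contraction gives
\[
\st{L_X}{(M\cap U)\cup Y}{Z\cap U}\in\J.
\]
Weak union and decomposition now give both $\st{L_X}M{Z\cup L_Y}$ and
$\st{L_X}MZ$. Exchanging $X$ and $Y$ gives $\st{L_Y}MZ$, and contraction yields
$\st LMZ\in\J$.
\end{proof}

\subsection{Weakly chordal graphs}

Two non-adjacent nodes form a \emph{two-pair} if every chordless path between
them has two edges. Equivalently, they are separated by the set of their common
neighbours. We write $H+xy$ for $H$ with the edge $xy$ added, and use two
results from graph theory.
\begin{enumerate}
\item[(W1)] A weakly chordal graph that is not complete has a two-pair
(Hayward, Ho\`ang and Maffray \cite{HHM89}).
\item[(W2)] If $\{x,y\}$ is a two-pair of a weakly chordal graph $H$, then
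$H+xy$ is weakly chordal (Spinrad and Sritharan \cite{SS95}).
\end{enumerate}
Nodes with no path between them count as a two-pair. For them (W2) is
immediate, as a bridge lies in no hole or antihole.

\begin{lemma}\label{lem:twopair}
Let $\{x,y\}$ be a two-pair of $H$, and let $S$ be its set of common
neighbours. A semi-graphoid $\J$ that is Markov to $H+xy$ and contains
$\st xyS$ is Markov to $H$.
\end{lemma}

\begin{proof}
A saturated separation of $H$ is also a separation of $H+xy$, unless it has $x$
on one side and $y$ on the other. So consider a saturated separation $\st XYZ$
of $H$ with $x\in X$ and $y\in Y$. The only edge of $H+xy$ between $X$ and $Y$
is $xy$. Hence $\J$ contains
\[
\st x{Y\sm\{y\}}{Z\cup\{y\}}\quad\text{and}\quad
\st{X\sm\{x\}}Y{Z\cup\{x\}}.
\]
Two applications of contraction show that
\begin{equation}\label{eq:lift}
\st xyZ\in\J\quad\Longrightarrow\quad\st XYZ\in\J.
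\end{equation}
Since $S$ separates $x$ and $y$, there is a saturated separation
$\st{X_0}{Y_0}S$ of $H$ with $x\in X_0$ and $y\in Y_0$. It belongs to $\J$ by
\eqref{eq:lift}. Every set $Z$ that separates $x$ and $y$ contains $S$, so
$\st xyZ$ follows from $\st{X_0}{Y_0}S$ by weak union and decomposition. A
second use of \eqref{eq:lift} completes the proof.
\end{proof}

\begin{prop}\label{prop:wc}
Every weakly chordal graph $H$ has a pairwise basis for semi-graphoids.
\end{prop}

\begin{proof}
We use induction on the number of missing edges, the complete graph being
trivial. Take a two-pair $\{x,y\}$ by (W1). By (W2) and induction, $H+xy$ has a
pairwise basis. Its statements are also separations of $H$. By
Lemma~\ref{lem:twopair}, adding the statement that $x$ and $y$ are independent
given their common neighbours yields a pairwise basis of $H$.
\end{proof}

\subsection{Holes and antiholes}

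We next show that holes and antiholes have no such basis, even with the help of
composition. The set $Q$ in the lemma will later be part of a boundary.

\begin{lemma}\label{lem:holes}
Let $F$ be a hole or an antihole with node set $W$, and let $Q\subseteq W$ be
complete, possibly empty. For each non-adjacent pair $\{u,v\}$, let $S_{uv}$
separate $u$ and $v$ in $F$. There is a model $\J_0$ over $W$ that contains
every $\st uv{S_{uv}}$ and every statement lying in $Q$, but is not Markov to
$F$. It can be chosen to be a compositional semi-graphoid. Alternatively, it
can be chosen to be the model of a discrete distribution.
\end{lemma}

\begin{proof}
Let $n=|W|\ge5$. Call $S$ a \emph{cutset} if $F-S$ has at least two connected
components. The conditioning set of a non-trivial separation is a cutset.

If $F$ is a cycle, the inclusion-minimal cutsets are the non-adjacent pairs.
Suppose that $F$ is the complement of a cycle. Then $S$ is a cutset exactly
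when $W\sm S$ splits into two non-empty parts that are completely joined in the
cycle, that is, when $W\sm S$ consists of two or three consecutive nodes. So
the minimal cutsets are the complements of the $n$ consecutive triples. In both
cases:
\begin{enumerate}
\item[(F1)] all minimal cutsets have the same size, which is at most $n-3$;
\item[(F2)] there are as many minimal cutsets as non-adjacent pairs;
\item[(F3)] no cutset is complete, and so no cutset is contained in $Q$.
\end{enumerate}
We first ignore $Q$. We construct a compositional semi-graphoid
$\J_1\subsetneq\J(F)$ containing all $\st uv{S_{uv}}$, and a binary vector
$\eta$ that satisfies these statements but is not Markov to $F$. In contraction
and composition we may assume that $X,Y,U$ are non-empty, since otherwise the
conclusion is trivial or equals a premise.

\emph{Case 1: some minimal cutset $S$ is not among the $S_{uv}$.} Obtain $\J_1$
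from $\J(F)$ by deleting the non-trivial statements with conditioning set $S$.
In each of rules 1--4 and 6, a non-trivial conclusion has a non-trivial premise
whose conditioning set is contained in that of the conclusion. Since no proper
subset of $S$ is a cutset, $\J_1$ is closed under these rules.

Let $\eta_v=0$ for $v\in S$, and let all the other $\eta_v$ equal one fair bit.
No $S_{uv}$ is contained in $S$, so conditioning on $S_{uv}$ determines $\eta$,
and $\st uv{S_{uv}}$ holds. Every non-trivial separation given $S$ fails.

\emph{Case 2: every minimal cutset is among the $S_{uv}$.} By (F2), the sets
$S_{uv}$ are distinct minimal cutsets. Let $\J_1$ consist of the trivial
statements and the statements $\st uv{S_{uv}}$, in both orders. Contraction has
no pair of non-trivial premises in $\J_1$, because the conditioning sets have
equal size. Composition has none, because different pairs have different
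conditioning sets. Thus $\J_1$ is a compositional semi-graphoid. By (F1), $F$
has a non-trivial separation that is not elementary, so $\J_1\ne\J(F)$.

Let $\eta$ be uniform on the vectors in $\{0,1\}^W$ with even sum. Any $n-1$
coordinates are independent, so all $\st uv{S_{uv}}$ hold by (F1). Every
non-trivial saturated separation fails.

It remains to take $Q$ into account. Let $\J_0$ be the union of $\J_1$ and the
set of statements lying in $Q$. Each of these two parts is closed under rules
1--4 and 6. If one premise of contraction or composition lies in $Q$, the
conditioning set of the other premise is contained in $Q$. By (F3) that premise
is not in $\J_1$, so it also lies in $Q$. Hence $\J_0$ is a compositional
semi-graphoid. By (F3) again, it contains no statement of $\J(F)\sm\J_1$.

For the distribution, let $\nu=(\nu_q)_{q\in Q}$ be independent fair bits,
independent of $\eta$. Put
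\[
\xi_q=\eta_q+\nu_q \pmod 2\quad(q\in Q),\qquad
\xi_v=(\eta_v,\nu)\quad(v\in W\sm Q).
\]
The variables $\xi_q$, $q\in Q$, are mutually independent, so all statements
lying in $Q$ hold. If $Z\not\subseteq Q$, then $\xi_Z$ determines $\nu$, and
given $\nu$ the variables $\xi_v$ and $\eta_v$ determine each other. A
statement with such a conditioning set therefore holds for $\xi$ exactly when
it holds for $\eta$. By (F3), this applies to every non-trivial separation of
$F$.
\end{proof}

\section{Markov properties for chain mixed graphs}\label{sec:markov}

\subsection{A new choice of conditioning sets}

Let $G$ be a CMG. A pair of nodes is \emph{inner} if it is a missing edge of
some $H_\tau$. At least one of its nodes is then in $\tau$, so the pair
determines $\tau$ and is separable by Lemma~\ref{lem:aug}(d). All other
separable pairs are \emph{outer}. They are of two kinds.

Suppose first that one node of an outer pair is anterior to the other, say
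$j\in\Ant(i)$, and let $\tau$ be the component of $i$. By
Lemma~\ref{lem:aug}(d), these pairs are exactly those with $i\in\tau$ and
$j\in\Ant(\tau)\sm(\tau\cup\bd(\tau))$. We put
\begin{equation}\label{eq:comparable}
C_{ij}=\bd(\tau).
\end{equation}

Suppose next that neither node is anterior to the other. Then the components
$\tau\ni i$ and $\sigma\ni j$ are the two terminal components of
$A=\Ant(\{i,j\})$. With neighbours taken in $G^A$, let
\begin{equation}\label{eq:sets}
\begin{gathered}
R=A\sm(\tau\cup\sigma),\qquad \tau_0=\tau\cap\nei(\sigma),\qquad
\sigma_0=\sigma\cap\nei(\tau),\\
\tau_1=\tau\sm\tau_0,\qquad \sigma_1=\sigma\sm\sigma_0.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:terminal}, every node of $\tau_0$ is adjacent in $G^A$ to
every node of $\sigma_0$. So the separable pairs between $\tau$ and $\sigma$
are exactly those in the following definition:
\begin{equation}\label{eq:incomparable}
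C_{ij}=\begin{cases}
R\cup\tau_0, & i\in\tau_1,\ j\in\sigma_0,\\
R\cup\sigma_0, & i\in\tau_0,\ j\in\sigma_1,\\
R\cup\tau_0\cup\sigma_0, & i\in\tau_1,\ j\in\sigma_1.
\end{cases}
\end{equation}

We call the statements $\st ij{C_{ij}}$ given by \eqref{eq:comparable} and
\eqref{eq:incomparable} the \emph{outer statements}. Each is a separation of
$G^{\Ant(\{i,j\})}$, and hence of $G$. For \eqref{eq:comparable} this is the
definition of the boundary. For \eqref{eq:incomparable} it follows from
$\nei(\tau_1)\subseteq R\cup\tau_0$ and
$\nei(\sigma_1)\subseteq R\cup\sigma_0$.

For example, the graph $a-b\leftrightarrow c-d$ has no inner pairs, and its
outer statements are $\st acb$, $\st bdc$ and $\st ad{\{b,c\}}$.

\subsection{Equivalence of pairwise and global Markov properties}

We first reduce the global property to the closure graphs. The use of
composition to shrink the conditioning set, in Part~I below, is adapted from
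the proof of \cite[Theorem~3]{SL14}.

\begin{theorem}\label{thm:reduction}
Let $G$ be a CMG and let $\J$ be a compositional semi-graphoid over its nodes.
Then $\J$ has the global Markov property for $G$ if and only if it contains the
outer statements and is Markov to every closure graph $H_\tau$.
\end{theorem}

\begin{proof}
($\Rightarrow$) The outer statements are separations of $G$. Moreover,
$\J(H_\tau)\subseteq\J(G^{\Ant(\tau)})\subseteq\J(G)$ by
Lemmas~\ref{lem:decomp} and~\ref{lem:aug}(c).

($\Leftarrow$) By composition it suffices to consider elementary separations.
Suppose that $i\perp j\mid C$ but $\st ijC\notin\J$. Choose such a statement
for which $A=\Ant(\{i,j\}\cup C)$ has as few nodes as possible and, subject to
this, $|C|$ is as small as possible. This choice and composition give:
\begin{equation}\label{eq:induction}
\text{every separation of $G$ lying in an anterior set $A'\subsetneq A$ belongs
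to $\J$.}
\end{equation}
Write $H=G^A$ and take all neighbours in $H$. By Lemma~\ref{lem:aug}, we have
$\J(H)\subseteq\J(G)$, and $i$ and $j$ lie in distinct connected components
$D_i$ and $D_j$ of $H-C$. In Part~I we show that $A=\Ant(\{i,j\})$. In Part~II
we derive $\st ijC\in\J$, which is the desired contradiction.

\emph{Part I.} We claim that
\begin{equation}\label{eq:full}
\nei(D_i)=\nei(D_j)=C.
\end{equation}
Otherwise we may assume that $C'=\nei(D_i)$ is a proper subset of $C$. For
every $l\in\{j\}\cup(C\sm C')$, the set $C'$ separates $i$ and $l$ in $H$, so
$i\perp l\mid C'$. This statement lies in $A$ and has a smaller conditioning
set than $\st ijC$, so it belongs to $\J$. Composition gives
$\st i{\{j\}\cup(C\sm C')}{C'}\in\J$, and weak union gives $\st ijC\in\J$. This
contradiction proves \eqref{eq:full}.

Suppose that a terminal component $\rho$ of $A$ contains neither $i$ nor $j$.
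Then it contains a node of $C$, which has a neighbour in $D_i$ by
\eqref{eq:full}. Thus $D_i$ meets $\rho\cup\nei(\rho)$. Since $D_i$ is
connected and contains $i\notin\rho$, it meets $\nei(\rho)$. The same holds for
$D_j$. This is impossible, because $\nei(\rho)$ is complete by
Lemma~\ref{lem:terminal}. Hence every terminal component of $A$ contains $i$ or
$j$, and $A=\Ant(\{i,j\})$.

\emph{Part II.} By Part~I, $A$ has one or two terminal components.

\emph{Case 1: $A$ has one terminal component $\tau$.} Then $A=\Ant(\tau)$. Put
$K=\bd(\tau)$ and $Y=A\sm(\tau\cup K)$. Composition applied to the statements
\eqref{eq:comparable} gives $\st\tau YK\in\J$. By assumption, $\J$ is Markov to
$H[\tau\cup K]=H_\tau$. The separations of $H[A\sm\tau]$ are separations of $H$
by Lemma~\ref{lem:decomp}, and they lie in the anterior set $A\sm\tau$, so they
belong to $\J$ by \eqref{eq:induction}. Lemma~\ref{lem:decomp} now shows that
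$\J$ is Markov to $H$. In particular, $\st ijC\in\J$.

\emph{Case 2: $A$ has two terminal components $\tau\ni i$ and $\sigma\ni j$.}
We use the notation \eqref{eq:sets}. Composition applied to the statements
\eqref{eq:incomparable} shows that $\J$ contains
\[
\st{\tau_1}{\sigma_0}{R\cup\tau_0},\qquad
\st{\tau_0}{\sigma_1}{R\cup\sigma_0},\qquad
\st{\tau_1}{\sigma_1}{R\cup\tau_0\cup\sigma_0}.
\]
Contracting the third statement with each of the first two gives
\begin{equation}\label{eq:sides}
\st{\tau_1}\sigma{R\cup\tau_0}\in\J,\qquad
\st{\sigma_1}\tau{R\cup\sigma_0}\in\J.
\end{equation}

\emph{Case 2.1: no edge of $H$ joins $\tau$ and $\sigma$.} Then $K=\nei(\tau)$
is a complete subset of $R$, and \eqref{eq:sides} reads
$\st\tau\sigma R\in\J$. The separation $\st\tau{R\sm K}K$ lies in the anterior
set $A\sm\sigma$, so it belongs to $\J$ by \eqref{eq:induction}. Contraction
gives $\st\tau{A\sm(\tau\cup K)}K\in\J$. The separations of $H[\tau\cup K]$ and
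$H[A\sm\tau]$ are separations of $H$ lying in $A\sm\sigma$ and $A\sm\tau$
respectively, so they too belong to $\J$. By Lemma~\ref{lem:decomp}, $\J$ is
Markov to $H$, and $\st ijC\in\J$.

\emph{Case 2.2: an edge of $H$ joins $\tau$ and $\sigma$.} By
Lemma~\ref{lem:terminal}, the set $K=\nei(\tau)\cup\nei(\sigma)$ is complete,
so it cannot meet both $D_i$ and $D_j$. Since \eqref{eq:sides} is symmetric in
$\tau$ and $\sigma$, we may assume that $D_i\cap K=\varnothing$. As
$\tau_0\subseteq K$, we have $i\in\tau_1$. As
$\nei(\tau_1)\subseteq\tau_0\cup\nei(\tau)\subseteq K$, it follows that
$D_i\subseteq\tau_1$. Therefore $C=\nei(D_i)$ does not meet $\sigma$.

Put $Y=A\sm(\sigma\cup D_i\cup C)$. The separation $\st{D_i}YC$ lies in
$A\sm\sigma$, so it belongs to $\J$ by \eqref{eq:induction}. Since
$C\cup Y=R\cup\tau_0\cup(\tau_1\sm D_i)$, weak union applied to the first
statement in \eqref{eq:sides} gives $\st{D_i}\sigma{C\cup Y}\in\J$. Contraction
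gives $\st{D_i}{\sigma\cup Y}C\in\J$, and decomposition gives $\st ijC\in\J$.
\end{proof}

The equivalence of \cite[Theorem~4]{LS18} follows, with the two axioms now used
in separate steps.

\begin{coro}\label{cor:old}
For every CMG, the anterior system is a pairwise basis for compositional
graphoids.
\end{coro}

\begin{proof}
Let $\J$ be a compositional graphoid containing the statements of the anterior
system. For a component $\tau$, add edges to $G^{\Ant(\tau)}$ so that
$\Ant(\tau)\sm\tau$ becomes complete. Every remaining missing edge is a
separable pair with anterior set $\Ant(\tau)$, so $\J$ is Markov to this graph
by the Pearl--Paz theorem. This gives the statements \eqref{eq:comparable} and,
by Lemma~\ref{lem:decomp}, the separations of $H_\tau$.

For $\tau,\sigma$ as in \eqref{eq:sets}, apply the same argument to the graph
on $A$ whose missing edges are just the separable pairs between $\tau$ and
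$\sigma$. This gives the statements \eqref{eq:incomparable}. Now apply
Theorem~\ref{thm:reduction}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
A CMG $G$ has a pairwise basis for compositional semi-graphoids if and only if
all its closure graphs are weakly chordal.

If they are, the outer statements together with the bases of
Proposition~\ref{prop:wc} for the graphs $H_\tau$ form such a basis. If they
are not, then $G$ also has no pairwise basis for discrete distributions.
\end{theorem}

\begin{proof}
($\Leftarrow$) The list in the theorem has exactly one statement for each
separable pair, and each is a separation of $G$. A compositional semi-graphoid
containing the list is Markov to every $H_\tau$ by Proposition~\ref{prop:wc}.
It has the global property by Theorem~\ref{thm:reduction}.

($\Rightarrow$) Suppose that $F=H_\tau[W]$ is a hole or an antihole, and put
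$Q=W\cap\bd(\tau)$, which is complete in $F$. Let $(C_{ij})$ be an arbitrary
separator system of $G$, and consider a separable pair $\{i,j\}\subseteq W$.

If $\{i,j\}\cup C_{ij}$ meets $\tau$, then its anterior set contains
$\Ant(\tau)$. By Lemma~\ref{lem:aug}(a) and (b), the set $S_{ij}=C_{ij}\cap W$
separates $i$ and $j$ in $F$; in particular, they are non-adjacent in $F$.
Every non-adjacent pair of $F$ is of this kind, because it is an inner pair
with a node in $\tau$. If $\{i,j\}\cup C_{ij}$ does not meet $\tau$, then
$\st ij{C_{ij}\cap W}$ lies in $Q$.

Take either of the models $\J_0$ given by Lemma~\ref{lem:holes} for $F$, $Q$
and the sets $S_{ij}$, and let $\J$ be its extension to $V$. We have just seen
that $\J$ contains $\st ij{C_{ij}}$ when $i,j\in W$. It contains the remaining
statements of the system because their restrictions to $W$ are trivial. On the
other hand, let $\st XYZ\in\J(F)\sm\J_0$. Then
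\[
\st XY{Z\cup(\Ant(\tau)\sm W)}
\]
is a separation of $G^{\Ant(\tau)}$, and hence of $G$, but it is not in $\J$.
So the system is a pairwise basis neither for compositional semi-graphoids nor
for discrete distributions.
\end{proof}

\begin{coro}
Suppose that the closure graphs of a CMG are weakly chordal. A distribution
satisfying composition, such as a possibly singular Gaussian distribution, has
the global Markov property if and only if it satisfies the pairwise statements
of Theorem~\ref{thm:main}.
\end{coro}

\subsection{Necessity for compositional distributions}

The necessity in Theorem~\ref{thm:main} was proved for abstract compositional
semi-graphoids, and separately for discrete distributions. It does not hold for
the smaller class of discrete distributions that satisfy composition. For the
undirected cycle on $\mathbb Z_5$, put $N_r=\{r-1,r+1\}$. Expanding the
conditional mutual information $I(r;\{r+2,r+3\}\mid N_r)$ in both orders and
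summing over $r$ gives
\[
\sum_r I(r;r+2\mid N_r)=\sum_r I(r;r+3\mid N_r),
\]
a cyclic identity of the kind used by Studen\'y \cite{Stu92}. So the five
statements $\st r{r+2}{N_r}$ imply the statements $\st r{r+3}{N_r}$, and
composition then gives the global property. We do not characterise the graphs
that have a pairwise basis for this smaller class, or for Gaussian
distributions.

Some restriction on the graph is needed even in the Gaussian case. Join two
nodes $a$ and $b$ by $m$ internally disjoint paths $a-s_r-t_r-b$. Each of the
$2^m$ sets $S$ consisting of one node from every pair $\{s_r,t_r\}$ is a
minimal cutset. Let $\xi_v=0$ on $S$, and let all other variables equal one
standard normal variable. Among the separations of the graph, this distribution
violates exactly the non-trivial ones with conditioning set $S$. Hence any list
of separations that implies the global property for all singular Gaussian
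distributions has at least $2^m$ members, although the graph has only $2m+2$
nodes.

\section{Subclasses of mixed graphs}\label{sec:subclasses}

\subsection{Acyclic directed mixed graphs}

An acyclic directed mixed graph is a CMG without lines. Write
$\an(i)=\Ant(i)\sm\{i\}$. If $\Delta$ is the district of $i$ in $\Ant(i)$, then
$\bd(i)=(\Delta\cup\pa(\Delta))\sm\{i\}$. In an ancestral graph this is simply
$\pa(i)$.

\begin{coro}\label{cor:admg}
Let $G$ be an acyclic directed mixed graph. A compositional semi-graphoid has
the global Markov property for $G$ if and only if, for every separable pair, it
contains
\[
\begin{cases}
\st ij{\bd(i)} & \text{if } j\in\an(i),\\
\st ij{\an(i)\cup\an(j)} & \text{if neither node is an ancestor of the other.}
\end{cases}
\]
\end{coro}

\begin{proof}
All components are single nodes, so the closure graphs are complete. For a
separable pair of the second kind, $\tau_0=\sigma_0=\varnothing$ in
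\eqref{eq:sets}. The displayed statements are therefore the outer statements,
and Theorem~\ref{thm:reduction} applies.
\end{proof}

Thus, for a maximal ancestral graph without lines, one change to the pairwise
property of \cite{SL14} makes intersection unnecessary: when $j$ is an ancestor
of $i$, condition on the parents of $i$ only.

\subsection{Ribbonless graphs}

For a ribbonless graph \cite{SL14} we define separator systems and pairwise
bases in the same way, using $m$-separation. These notions depend only on the
independence model. Every ribbonless graph has the same model as an ancestral
graph (see \cite{Sad13} and \cite[Section~4.3]{SL14}), and hence as a maximal
ancestral graph \cite{RS02}. So Theorem~\ref{thm:main} applies, and its
condition can be read from the original graph. A \emph{collider
V-configuration} is a path $\langle h,k,l\rangle$ whose endpoints are
non-adjacent and whose two edges have arrowheads at $k$.

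\begin{coro}\label{cor:rg}
A maximal ribbonless graph $G$ has a pairwise basis for compositional
semi-graphoids if and only if every hole and every antihole of its skeleton
contains a collider V-configuration of $G$.
\end{coro}

\begin{proof}
The skeleton of a maximal graph is determined by its independence model. So are
its collider V-configurations: if $C$ $m$-separates $h$ and $l$, then a path
$\langle h,k,l\rangle$ has a collider at $k$ exactly when $k\notin C$. We may
therefore assume that $G$ is a maximal ancestral graph.

In such a graph no arrowhead points to an endpoint of a line. Hence
$H_\tau=G[\tau]$ for every component with at least two nodes. Since holes and
antiholes are connected, Theorem~\ref{thm:main} says that a basis exists if and
only if no hole or antihole of the skeleton consists entirely of lines.

One that consists of lines has no collider. Conversely, let $W$ be the node set
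of a hole or antihole containing an arrowhead. As $G$ has no directed cycle,
some $k\in W$ has an arrowhead pointing to it and no child in $W$. The node $k$
is not on a line, so every edge between $k$ and $W$ has an arrowhead at $k$.
Every node of a hole or antihole has two non-adjacent neighbours in it, so $k$
is the inner node of a collider V-configuration in $W$.
\end{proof}

\subsection{Chain graphs}

Finally we consider the removal of composition. A \emph{chain graph} is a mixed
graph whose nodes are partitioned into an ordered sequence of \emph{blocks} as
follows. Every arrow points from an earlier block to a later one, and all other
edges lie within blocks. Each block is either a \emph{line block}, which is
connected by lines and has no arcs, or an \emph{arc block}, which has no lines.
This class contains the regression graphs, and its members without arcs are the
LWF chain graphs. For a line block $\tau$ we have $\bd(\tau)=\pa(\tau)$, and
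$H_\tau$ is the skeleton of $G[\tau\cup\pa(\tau)]$ with $\pa(\tau)$ made
complete.

\begin{theorem}\label{thm:chain}
Let $G$ be a chain graph.
\begin{enumerate}
\item[(a)] $G$ has a pairwise basis for graphoids if and only if the undirected
graph formed by its arcs is weakly chordal.
\item[(b)] Suppose that $G$ has no arcs. Then $G$ has a pairwise basis for
semi-graphoids if and only if it has one for all probability distributions, and
this holds if and only if all its closure graphs are weakly chordal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be a non-empty anterior set, let $\Delta$ be the last block that meets
$A$, and let $E$ be a district of $A$ contained in $\Delta$. No node of $E$ has
a child in $A$. Hence $A\sm E$ is anterior, and in $G^A$ the set
$\nei(E)=\pa(E)$ is complete. The graph $G^A[E\cup\pa(E)]$ is $H_\Delta$ if
$\Delta$ is a line block, and is complete if $\Delta$ is an arc block.

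\emph{Sufficiency.} Suppose that a semi-graphoid $\J$ is Markov to $H_\Delta$
for each line block $\Delta$, and that for all $A$ and $E$ as above
\begin{equation}\label{eq:block}
\st E{A\sm(E\cup\pa(E))}{\pa(E)}\in\J.
\end{equation}
Since $G^{A\sm E}$ is a subgraph of $G^A[A\sm E]$, Lemma~\ref{lem:decomp} and
induction on $|A|$ show that $\J$ is Markov to every $G^A$. By
Lemma~\ref{lem:aug}(b) it contains all elementary separations of $G$, and by
expansion it contains all separations. It is therefore enough to list one
separation for each non-adjacent pair so that these conditions follow. We do
this for each block $\Delta$, writing $P$ for the union of the earlier blocks.

If $\Delta$ is a line block, take the expansion of
$\st\Delta{P\sm\pa(\Delta)}{\pa(\Delta)}$. This is a separation of
$G^{P\cup\Delta}$, and it gives \eqref{eq:block} by decomposition. For the
missing edges of $H_\Delta$, take the statements of the Pearl--Paz theorem in
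case (a), and those of Proposition~\ref{prop:wc} in case (b).

If $\Delta$ is an arc block, we are in case (a), and the skeleton $B$ of
$G[\Delta]$ is weakly chordal. Let $(S_{uv})$ be its basis from
Proposition~\ref{prop:wc}. For non-adjacent $u,v\in\Delta$, take
\begin{equation}\label{eq:arcs}
\st uv{P\cup(\Delta\sm(S_{uv}\cup\{u,v\}))}.
\end{equation}
For each $k\in P$, let $\Delta_k$ be the set of nodes of $\Delta$ that are not
children of $k$, and take the expansion of
\begin{equation}\label{eq:parents}
\st{\Delta_k}k{P\sm\{k\}}.
\end{equation}
By the first paragraph of the proof, these are separations of
$G^{P\cup(\Delta\sm S_{uv})}$ and $G^{P\cup\Delta_k}$, respectively.

Let $\J$ be a graphoid containing these statements. By \eqref{eq:arcs}, its
dual on $\Delta$ given $P$ contains every $\st uv{S_{uv}}$, and so is Markov to
$B$. Let $A$ and $E$ be as above and put $D=A\cap\Delta$. Since $\Delta\sm D$
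separates $E$ and $D\sm E$ in $B$, we obtain $\st E{D\sm E}P\in\J$. For each
$k\in P\sm\pa(E)$, statement \eqref{eq:parents} gives $\st Ek{P\sm\{k\}}\in\J$.
Repeated use of intersection gives $\st E{P\sm\pa(E)}{\pa(E)}\in\J$.
Contraction and decomposition now yield \eqref{eq:block}.

\emph{Necessity.} For (b) this is contained in Theorem~\ref{thm:main}. For (a),
let $F$ be a hole or antihole formed by arcs, with node set $W$. It lies in one
block; let $P$ be the union of the earlier blocks. The separable pairs in $W$
are the non-adjacent pairs of $F$, since these are separated by $P$. Given a
separator system $(C_{uv})$, put $S_{uv}=W\sm(C_{uv}\cup\{u,v\})$ for each such
pair. This set separates $u$ and $v$ in $F$, because a path of $F$ avoiding it
would be connecting given $C_{uv}$.

Let $\J_0$ be the compositional semi-graphoid of Lemma~\ref{lem:holes} with
$Q=\varnothing$. Take its dual on $W$ given $\varnothing$, and let $\J$ be the
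extension of this dual to $V$. Then $\J$ is a graphoid containing every
statement of the separator system. Some saturated separation $\st XYZ$ of $F$
is not in $\J_0$, and consequently $\st XYP\notin\J$. But no arc joins $X$ and
$Y$, so $\st XYP$ is a separation of $G^{P\cup X\cup Y}$, and hence of $G$.
\end{proof}

For a bidirected graph, regarded as a single arc block, the set $P$ is empty
and the proof of sufficiency does not use intersection. Together with
Theorems~\ref{thm:main} and~\ref{thm:chain}, this gives our last result.

\begin{coro}
An undirected or bidirected graph has a pairwise basis for semi-graphoids if
and only if its skeleton is weakly chordal. If the skeleton is not weakly
chordal, the undirected graph has no pairwise basis even for compositional
semi-graphoids, and the bidirected graph has none even for graphoids.
\end{coro}

\end{document}
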